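# Energy-Aware Epidemic Routing in DTNs Is a Convex Program When Penalties Are Convex and Relays Keep a Delivery Reserve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal forwarding in battery-limited Delay Tolerant Networks (DTNs) has been described, through necessary conditions, by one threshold time per energy level. We ask whether the best thresholds are unique, and whether a search for them can be trapped. We use the mean-field model of Eshghi *et al.* and require relays to keep enough energy to reach the destination. Under this reserve rule, we replace thresholds by nested transmission quotas. We prove that the delivery probability is concave in the quotas and that every quantile of the delay is convex in them. For strictly convex battery penalties, the control problem becomes a finite-dimensional convex program with a unique optimal trajectory. With a fixed deadline, every local optimum among ordered thresholds is then global, and the normal form of Pontryagin's principle is sufficient. Examples show that neither the convexity of the penalties nor the reserve rule can simply be dropped.

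**Index Terms:** DTN, Epidemic Routing, Hidden Convexity, Transmission Quotas, Global Optimality.

## I. Introduction

In a DTN, a message travels by being copied between mobile nodes that happen to meet [2]. Each copy improves the chance of timely delivery and drains two batteries. A forwarding policy must therefore decide how many copies to make, and which nodes should pay for them.

When batteries are not distinguished, this decision is well understood. Neglia and Zhang [3], Altman *et al.* [4] and Singh *et al.* [5] obtain policies that stop copying to relays at a single threshold, and Spray and Wait [6] fixes the number of copies in advance. Eshghi *et al.* [1] stratify the nodes by residual energy and use Pontryagin's principle to derive one threshold time per level. They leave the thresholds to a numerical search and do not address uniqueness or global optimality. For the related multi-class two-hop problem, Basilico *et al.* [7] encounter a non-convex program and develop approximation algorithms. Global results are known for linear compartmental systems [8], and for systems whose states are convex in the control at every instant [9], [10]. Our dynamics are nonlinear, and the corresponding pointwise property fails (§IV-A).

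We ask whether the threshold problem of [1] can have competing optima. We impose one rule: a relay never makes a transmission that would leave it unable to reach the destination (§II). Some such condition is needed, because without it optimal controls need not be threshold policies at all (§IV-B).

Our first result is that, under this rule, every control is dominated by a *quota policy*, and that the delivery probability is concave in the quotas for every battery size, initial state and deadline (§III, Theorems 1 and 2). This is more than ordinary diminishing returns. An extra copy creates a spreader, but it also removes a susceptible and so slows every other spreader.

Our second result adds the assumption that the penalties are strictly convex. The fixed terminal time problem then reduces to a convex program with a unique solution. So does the optimal stopping time problem, if its time penalty is convex (Theorem 3). For the fixed terminal time problem, local optima among ordered thresholds and normal Pontryagin extremals are globally optimal (Theorem 4).

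Finally, we examine the hypotheses. We give an explicit condition under which the fixed terminal time problem of [1], with no rule imposed, has the same solution (Theorem 5). We also show that concave penalties can produce two distinct optima (Theorem 6).

## II. System Model

### A. System Dynamics

Batteries hold at most $B$ units. Sending costs $s$ units and receiving costs $r\le s$. Let $S_i$ and $I_i$ be the fractions of nodes with $i$ units that are susceptible (lack the message) and infective (carry it). These fractions sum to one.

An infective at level $i\ge s$ forwards with probability $u_i(t)\in[0,1]$, a measurable function of time. Set $u_i=0$ for $i<s$, and let quantities with index above $B$ be zero. With $S=\sum_{i\ge r}S_i$ and $M=\sum_i u_iI_i$, the dynamics of [1] are
$$\dot S_i=-\beta S_iM\quad(i\ge r),\qquad \dot I_i=\beta S_{i+r}M+\beta S\,(u_{i+s}I_{i+s}-u_iI_i),$$
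with $S_i$ constant for $i<r$.

Write $\bar S=S(0)>0$ and $\pi_i=S_{i+r}(0)/\bar S$. Then $S>0$ and $S_{i+r}=\pi_iS$ at all times. Let $y_i(t)=\beta\int_0^tu_iI_iS$ count the transmissions from level $i$, and let $x=\sum_iy_i$. The state is an affine function of $y$:
$$S=\bar S-x,\qquad I_i=I_i(0)+\pi_ix+y_{i+s}-y_i.\tag{1}$$

Put $m=2s$ and $n=B-m+1$. The **reserve rule** requires $u_i\equiv0$ for $i<m$. It is in force except in Theorem 5 and §IV-B. To exclude trivial cases, we assume that $I_i(0)>0$ for some $i\ge m$ and that $q:=\sum_{i\ge s}\pi_i>0$.

### B. Throughput Constraint and Objective Functions

*Throughput constraint.* The fraction of nodes able to deliver the message is $A=\sum_{i\ge s}I_i$. With $A_0=A(0)$, (1) gives
$$A=A_0+qx-\sum_{s\le i<m}y_i.\tag{2}$$
The last sum vanishes under the reserve rule. We call $E(t)=\int_0^tA$ the *exposure*. The probability of delivery by time $t$ is $1-e^{-\beta_0E(t)}$, where $\beta_0$ is the contact rate of the destination. A mandated probability $p\in(0,1)$ thus requires
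$$E(T)\ge E^*:=-\ln(1-p)/\beta_0.$$

*Energy cost.* A node that ends with $i$ units incurs a penalty $a_i$, strictly decreasing in $i$. Up to a constant, the total penalty is
$$C=\sum_ic_iy_i(T),\qquad c_i=a_{i-s}-a_i+\sum_l\pi_l(a_l-a_{l+r})>0.$$
For $m\le j\le B$, define
$$N_j=y_m+\dots+y_j,\qquad \kappa_j=c_j-c_{j+1},$$
with $c_{B+1}=0$. Under the reserve rule, $C=\kappa\cdot N(T)$. If $\{a_i\}$ is strictly convex, then $c_i$ is strictly decreasing and every $\kappa_j$ is positive.

**Problem 1: Fixed Terminal Time.** Given $T$, minimize $C$ subject to $E(T)\ge E^*$.

**Problem 2: Optimal Stopping Time.** Minimize $f(T)+C$, where $T$ is defined by $E(T)=E^*$ and $f$ is strictly increasing.

## III. Optimal Forwarding Policies

We state the results in §III-A and prove them in the subsections that follow. No structural result of [1] is used.

### A. Structure of the Optimization Problem

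A *quota vector* $z=(z_m,\dots,z_B)\in\mathbb R_+^n$ allows at most $z_j$ transmissions in total from levels $j$ and below. The *quota policy* sets $u_i(t)=1$ if $N_j(t)<z_j$ for all $j\ge i$, and $u_i(t)=0$ otherwise. An exhausted quota stays exhausted, so this is a threshold policy with $t_m\le\dots\le t_B$.

Let $E(t,z)$ be the exposure of this policy, and let $D(v,z)$ be the time at which the exposure reaches $v$.

**Theorem 1.** *Let $u$ obey the reserve rule and satisfy $N(T)\le z$. Then $E(t)\le E(t,z)$ for all $t\le T$. If $E(T)=E(T,z)$, then $u$ generates the same trajectory on $[0,T]$ as the quota policy.*

Our main theorem makes no reference to the penalties.

**Theorem 2.** *Assume the reserve rule. For all $t,v>0$, the function $E(t,\cdot)$ is concave and $D(v,\cdot)$ is convex on $\mathbb R_+^n$. If $D(v,\cdot)$ is affine on the segment joining $z$ and $z'$, then $E(t,z)=E(t,z')$ for all $t\le D(v,z)$.*

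The probability of delivery by any deadline is therefore concave in $z$. The $p$-quantile of the delay is $D(E^*,z)$, so every quantile is convex in $z$, and so is the mean delay. In particular, the following programs are convex, the second provided that $f$ is convex:
$$\text{minimize }\ \kappa\cdot z\quad\text{subject to }E(T,z)\ge E^*,\ z\ge0,\tag{P1}$$
$$\text{minimize }\ f(D(E^*,z))+\kappa\cdot z\quad\text{subject to }z\ge0.\tag{P2}$$

**Theorem 3.** *Assume the reserve rule and let $\{a_i\}$ be strictly convex.*

*(a) If Problem 1 is feasible, (P1) has a unique solution $z^*$. A control is optimal exactly when it generates the trajectory of the quota policy for $z^*$.*

*(b) If $f$ is convex, the same holds for Problem 2 and (P2).*

*(c) On its feasible range, the optimal cost of Problem 1 is convex in $p$ for fixed $T$, and convex in $T$ for fixed $p$.*

Quotas are needed only for the computation. The relays still receive threshold times, as in [1].

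> **Algorithm 1: Source Node**
> 1. Solve (P1) or (P2). Each function value takes one forward integration of the dynamics, with at most $n$ switches.
> 2. Integrate once more with $z^*$, recording the time $t_i$ at which level $i$ stops.
> 3. Place the times $t_i$ in the message header.

Quotas of one or more never bind, so the search may be confined to $[0,1]^n$. General-purpose methods then apply. For example, the randomized method of [11] minimizes a convex function on a cube to relative accuracy $\epsilon$ with $n^2\log^{O(1)}(n/\epsilon)$ function values. By comparison, a grid of mesh $\epsilon$ on the cube of thresholds has order $\epsilon^{-n}$ points.

We next turn to the two tools used in [1], the threshold search and the maximum principle.

Call a level $i\ge m$ *reachable* if $I_{i+ls}(0)+\pi_{i+ls}>0$ for some integer $l\ge0$. The other levels are always empty. Let $\mathcal T$ be the set of non-decreasing vectors of thresholds in $[0,T]$, indexed by the reachable levels.

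Using (1), regard
$$\mathcal H=\lambda A+\beta S\sum_{i\ge m}\varphi_iu_iI_i$$
as a function of $y$. A feasible control is a *normal extremal* if there are a constant $\lambda\ge0$ and absolutely continuous functions $\varphi_i$ such that
$$\lambda\,(E(T)-E^*)=0,\qquad \dot\varphi_i=-\partial\mathcal H/\partial y_i,\qquad \varphi_i(T)=-c_i,$$
and such that $u_i=1$ where $\varphi_i>0$ and $u_i=0$ where $\varphi_i<0$. This sign rule is imposed even while level $i$ is empty.

**Theorem 4.** *Assume the reserve rule, let $\{a_i\}$ be strictly convex, and consider Problem 1 with $A_0T<E^*$.*

*(a) Every local minimizer of $C$ over the feasible part of $\mathcal T$ is optimal among all controls.*

*(b) Every normal extremal is optimal.*

If $A_0T\ge E^*$, no forwarding is needed.

The reserve rule enforces itself when exhausting a battery is expensive enough. Let $\mathbf 1$ be the vector of unit quotas.

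**Theorem 5.** *Let $\{a_i\}$ be strictly convex, and suppose that*
$$\Delta:=E(T,\mathbf 1)-E^*>0\qquad\text{and}\qquad c_{m-1}>c_m\,Te^{\beta T}/\Delta.$$
*Then Problem 1 without the reserve rule has a unique optimal trajectory, namely that of Theorem 3(a).*

For instance, if $q=1$ and $\Delta>0$, the condition holds after a large multiple of $(s-i)^+$ is added to $a_i$. This raises $c_{m-1}$ and leaves $c_m,\dots,c_B$ unchanged.

**Theorem 6.** *There is an instance of Problem 1 under the reserve rule, with $B=6$, $s=2$, $r=1$ and strictly concave penalties, that has two distinct optimal trajectories.*

This instance is constructed in §IV-C.

### B. Proof of Theorem 1

We use the classical change of clock $\tau(t)=\beta\int_0^tS$, and write primes for $\tau$-derivatives of the states. The dynamics become
$$y_i'=u_iI_i,\tag{3}$$
with $I_i$ given by (1). This linear system makes sense for all $\tau\ge0$ and keeps every $I_i$ non-negative. Under the reserve rule,
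$$\beta t=\int_0^{\tau(t)}\frac{d\sigma}{\bar S-x(\sigma)},\qquad E(t)=(A_0+q\bar S)\,t-\frac q\beta\,\tau(t).\tag{4}$$

Let $J=\{m-1,\dots,B\}$, and set $z_{m-1}=N_{m-1}=0$. For $j\in J$, a node at level $i$ can make
$$\nu_{ij}=\max\{0,\lceil(i-j)/s\rceil\}$$
transmissions from levels above $j$.

Let $\psi_\nu(\tau)=\mathbb E\min\{\nu,\Pi_\tau\}$, where $\Pi_\tau$ is Poisson with mean $\tau$. Then $\psi_\nu'=\mathbb P(\Pi_\tau<\nu)$ is non-increasing, and $\psi_\nu'=1+\psi_{\nu-1}-\psi_\nu$ for $\nu\ge1$. Define
$$b_j=\sum_iI_i(0)\psi_{\nu_{ij}},\qquad k_j=\sum_i\pi_i\psi'_{\nu_{ij}},\qquad K_jx=b_j+k_j*x,$$
where $*$ denotes convolution on $[0,\tau]$. Both $b_j'$ and $k_j$ are smooth and non-increasing, with values in $[0,1]$.

**Lemma 1.** *For every control, with or without the reserve rule, $\sum_{i>j}y_i(\tau)\le K_jx(\tau)$. Equality holds exactly when $(1-u_i)I_i=0$ a.e. on $[0,\tau]$ for all $i>j$.*

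*Proof.* Let
$$V(\sigma)=\sum_{i>j}y_i(\sigma)+\sum_iI_i(\sigma)\psi_{\nu_{ij}}(\tau-\sigma).$$
By (1), (3) and the recursion for $\psi_\nu'$,
$$V'(\sigma)=x'(\sigma)\sum_i\pi_i\psi_{\nu_{ij}}(\tau-\sigma)-\sum_{i>j}(1-u_i)I_i\,\psi'_{\nu_{ij}}(\tau-\sigma).$$
We have $V(0)=b_j(\tau)$ and $V(\tau)=\sum_{i>j}y_i(\tau)$. The first term integrates by parts to $k_j*x$. In the second, each $\psi'_{\nu_{ij}}$ is positive. ∎

Write $\Psi_zx=\min_{j\in J}(z_j+K_jx)$.

**Lemma 2.** *Suppose that continuous functions satisfy $x\le\eta+\Psi_zx$ and $\tilde x\ge\Psi_z\tilde x$ on $[0,\tau_1]$, where $\eta\ge0$. Then $x\le\tilde x+\eta e^\tau$ there.*

*Proof.* Since $0\le k_j\le1$, we have $(x-\tilde x)^+\le\eta+\int_0^\tau(x-\tilde x)^+$. Apply Gronwall's inequality. ∎

Let $X(\tau,z)$, for $\tau\ge0$, be the value of $x$ when (3) is run under the quota policy. By Lemma 1, $X\le\Psi_zX$.

At a given $\tau$, let $\ell$ be the largest index in $J$ with $N_\ell=z_\ell$. All levels above $\ell$ have forwarded throughout $[0,\tau]$, so $X=z_\ell+K_\ell X$ at $\tau$. Hence
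$$X=\Psi_zX.\tag{5}$$
By Lemma 2, this equation determines $X$, and
$$|X(\tau,z)-X(\tau,z')|\le\|z-z'\|_\infty\,e^\tau.\tag{6}$$
In particular, $E$ and $D$ are continuous in $z$.

Now let $u$ be as in the theorem. Lemmas 1 and 2 give $x\le X$ on $[0,\tau(T)]$. By (4), at each $t\le T$ the clock of $u$ is at least that of the quota policy. Therefore $E(t)\le E(t,z)$.

If equality holds at $T$, the two clocks agree there, and (4) forces $x=X$ on $[0,\tau(T)]$. Fix $\tau$ in this interval and take $\ell$ as above. Along the trajectory of $u$,
$$N_\ell(\tau)+\sum_{i>\ell}y_i(\tau)=z_\ell+K_\ell x(\tau).$$
Each term on the left is at most the corresponding term on the right, so both are equalities. Thus levels above $\ell$ have forwarded fully up to $\tau$, and the other levels never transmit after $\tau$.

Since $\tau$ was arbitrary, the trajectory of $u$ solves (3) with the controls of the quota policy. Uniqueness for (3) completes the proof. ∎

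### C. Proof of Theorem 2

Fix a segment $z^\theta=z+\theta(z'-z)$, $0\le\theta\le1$. As a function of time, or of exposure, the clock of the quota policy solves
$$\frac{d\tau}{dt}=G_1(X),\quad G_1(x)=\beta(\bar S-x),\qquad\qquad\frac{d\tau}{dE}=G_2(X),\quad G_2(x)=\frac{\beta(\bar S-x)}{A_0+qx}.$$
Both functions are smooth, decreasing, convex and Lipschitz on $[0,\infty)$. By (4), the first two claims follow once both solutions are shown to be convex in $\theta$.

This would be easy if $X$ were jointly concave in $(\tau,\theta)$, but $X$ can grow exponentially in $\tau$. We proceed in four steps:

1. We smooth (5).
2. We bound the Hessian of the solution by a multiple of the Hessian of its $\tau$-integral.
3. We show that the latter is non-positive in the one direction that matters.
4. We analyze the case of equality.

**Step 1.** Take $\delta>0$ with $\delta\ln(n+1)<\bar S$, and set
$$\Phi(V)=-\delta\ln\Big(\frac1{n+1}\sum_{j\in J}e^{-V_j/\delta}\Big).$$
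This function is smooth and concave, its gradient is a probability vector, and
$$\min_jV_j\le\Phi(V)\le\min_jV_j+\delta\ln(n+1).$$
Let $\xi(\tau,\theta)$ solve
$$\xi=\Phi\big((z_j^\theta+K_j\xi)_{j\in J}\big).\tag{7}$$

Each $k_j$ is a finite combination of the functions $e^{-\tau}\tau^l/l!$. In terms of the convolutions of $\xi$ with these functions, (7) is a finite system of ordinary differential equations with a smooth, globally Lipschitz right side. So $\xi$ exists and is smooth in $(\tau,\theta)$. Lemma 2 gives
$$0\le X(\tau,z^\theta)\le\xi(\tau,\theta)\le X(\tau,z^\theta)+\delta\ln(n+1)\,e^\tau.\tag{8}$$

Let $\mu_j(\tau,\theta)$ be the components of $\nabla\Phi$ in (7). Then
$$\xi_\tau=\sum_j\mu_j\big(b_j'+k_j\,\xi(0,\theta)+k_j*\xi_\tau\big),$$
so $|\xi_\tau|\le2e^\tau$ by Gronwall's inequality.

**Step 2.** For a constant $\omega\in\mathbb R$, let $\partial=\omega\,\partial_\tau+\partial_\theta$. At a fixed $\theta$, define
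$$h(\tau,\omega)=\partial^2\!\int_0^\tau\xi\,d\sigma=\omega^2\xi_\tau+2\omega\xi_\theta+\int_0^\tau\xi_{\theta\theta}\,d\sigma.$$
Note that $h_\tau=\partial^2\xi$.

**Lemma 3.** *There is a continuous function $\alpha(\tau)\ge0$, independent of $\omega$, such that $h_\tau\le\alpha h$ for all $\tau\ge0$ and $\omega\in\mathbb R$.*

The proof divides by a positive solution, a standard device in maximum principles [12]. Its use here was suggested by the log-concavity of scale functions of Lévy processes [13], which solve equations of the same form.

*Proof.* Differentiating the convolution twice gives
$$\partial^2(K_j\xi)=\omega^2\big(b_j''+k_j'\,\xi(0,\theta)\big)+k_j\,h(0,\omega)+k_j*h_\tau.$$
The first term is non-positive, because $b_j''\le0$, $k_j'\le0$ and $\xi\ge0$.

Put $k(\tau,\sigma)=\sum_j\mu_j(\tau,\theta)\,k_j(\tau-\sigma)$. This kernel does not depend on $\omega$, and it satisfies $k\ge0$ and $k_\sigma\ge0$. Since $\Phi$ is concave and $z^\theta$ is affine, (7) yields $h_\tau\le Lh$, where
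$$\begin{aligned}
Lg(\tau)&=k(\tau,0)g(0)+\int_0^\tau k(\tau,\sigma)g'(\sigma)\,d\sigma\\
&=k(\tau,\tau)g(\tau)-\int_0^\tau k_\sigma(\tau,\sigma)g(\sigma)\,d\sigma.
\end{aligned}$$

Let $U$ solve $U'=LU$ with $U(0)=1$. By the first form of $L$, this is a linear Volterra equation for $U'$ with non-negative kernel and forcing. Hence $U'$ is continuous and non-negative, and $U\ge1$.

Set $g=h(\cdot,\omega)/U$. By the second form of $L$,
$$U(\tau)g'(\tau)\le L(Ug)(\tau)-g(\tau)\,LU(\tau)=\int_0^\tau k_\sigma(\tau,\sigma)\,U(\sigma)\,\big(g(\tau)-g(\sigma)\big)\,d\sigma.$$
On any bounded interval, the right side is at most a constant times $\int_0^\tau(g')^+$. Gronwall's inequality gives $g'\le0$, which is the claim with $\alpha=U'/U$. ∎

**Step 3.** Let $G$ be $G_1$ or $G_2$, and let $\rho(v,\theta)$ solve
$$\rho_v=G\big(\xi(\rho,\theta)\big),\qquad\rho(0,\theta)=0.$$
This scalar autonomous equation starts with positive velocity, because $\xi(0,\theta)<\bar S$. So $G>0$ along the solution, and $0\le\rho\le G(0)v$.

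Now let the direction move with the solution. At a fixed $\theta$, put
$$\omega(v)=\rho_\theta,\qquad\chi=\omega\xi_\tau+\xi_\theta,\qquad H(v)=h(\rho,\omega).$$
Then $\omega_v=G'\chi$ and $h_\omega=2\chi$. By Lemma 3 and $G'\le0$,
$$H_v=G\,h_\tau+2G'\chi^2\le\alpha(\rho)\,G\,H.$$
Since $H(0)=h(0,0)=0$, it follows that $H\le0$. A second use of Lemma 3 gives $h_\tau(\rho,\omega)\le0$.

Differentiating the equation for $\rho$ twice in $\theta$, we obtain
$$(\rho_{\theta\theta})_v=G''\chi^2+G'h_\tau(\rho,\omega)+G'\xi_\tau\,\rho_{\theta\theta}\ \ge\ G''\chi^2+G'\xi_\tau\,\rho_{\theta\theta}.\tag{9}$$
As $\rho_{\theta\theta}(0,\theta)=0$ and $G''\ge0$, we conclude that $\rho_{\theta\theta}\ge0$.

By (8), and because $X$ is locally Lipschitz in $\tau$, $\rho$ converges as $\delta\to0$ to the true clock, which we denote by $\rho^0$. Hence $\rho^0$ is convex in $\theta$. This proves the first two claims.

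**Step 4.** Take $G=G_2$. Since $A_0+q\bar S\le1$,
$$\frac{G''(x)}{G'(x)^2}=\frac{2q(A_0+qx)}{\beta(A_0+q\bar S)}\ge\frac{2qA_0}{\beta}\qquad(x\ge0).$$
Thus $G''\chi^2\ge(2qA_0/\beta)\,\omega_v^2$. Also, $|G'\xi_\tau|$ is bounded on $[0,v]$, uniformly in $\delta$ and $\theta$.

Integrate (9), and apply the Cauchy–Schwarz inequality with $\omega(0)=0$. We obtain a constant $\gamma>0$, independent of $\delta$ and $\theta$, such that
$$\rho_{\theta\theta}(v,\theta)\ge\gamma\,\rho_\theta(v',\theta)^2\qquad\text{for all }v'\le v.$$
For $0<\epsilon<1/2$, it follows that
$$\begin{aligned}
\rho(v,0)+\rho(v,1)-2\rho(v,\tfrac12)&=\int_0^1\min\{\theta,1-\theta\}\,\rho_{\theta\theta}(v,\theta)\,d\theta\\
&\ge\gamma\epsilon\,\big(\rho(v',1-\epsilon)-\rho(v',\epsilon)\big)^2.
\end{aligned}$$

The inequality between the outer terms passes to $\rho^0$. If $D(v,z^\theta)$ is affine in $\theta$, then by (4) the left side vanishes for $\rho^0$. Letting $\epsilon\to0$ gives $\rho^0(v',0)=\rho^0(v',1)$ for all $v'\le v$. By (4), $D(v',z)=D(v',z')$ for all such $v'$, which is the last claim. ∎

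### D. Proof of Theorem 3

The quota policy for $z$ costs at most $\kappa\cdot z$. Conversely, any control costs exactly $\kappa\cdot z$ for $z=N(T)$, and by Theorem 1 the quota policy for this $z$ reaches $E^*$ no later. Hence each problem has the same value as its program. The programs have minimizers, by continuity and because $\kappa>0$.

If $A_0T\ge E^*$, part (a) is immediate with $z^*=0$. Otherwise every minimizer of (P1) is non-zero. It must satisfy $D(E^*,z)=T$, since it could be scaled down if the constraint were slack.

Let $z$ and $z'$ be two minimizers of one of the programs. By convexity, their midpoint is a minimizer too. We claim that $D(E^*,\cdot)$ at the midpoint equals the average of its values at $z$ and $z'$. For (P1), all three values equal $T$. For (P2), the claim holds because $f$ is convex and strictly increasing. A convex function with this property is affine on the segment.

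By Theorem 2 and (4), $X(\cdot,z)$ and $X(\cdot,z')$ now agree until the exposure reaches $E^*$. Their common value solves (5) for both $z$ and $z'$, and therefore for the componentwise minimum $z\wedge z'$. So $D(E^*,z\wedge z')=D(E^*,z)=D(E^*,z')$. Since $\kappa>0$, optimality forces $z=z'$.

Any optimal control must therefore have $N(T)=z^*$ and $E(T)=E(T,z^*)$. Theorem 1 identifies its trajectory, which proves (a) and (b).

For (c), concavity of $E(T,\cdot)$ makes the value of (P1) convex in $E^*$. The value is also non-decreasing in $E^*$, and $E^*$ is convex in $p$. Writing the constraint as $D(E^*,z)\le T$ gives convexity in $T$. ∎

### E. Proof of Theorem 4

We prove (a) here and (b) in the Appendix.

We first show that a feasible vector in $\mathcal T$ is determined by its trajectory. Since $A_0T<E^*$, some initially occupied level has a positive threshold, so $\dot x>0$ near $t=0$.

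Suppose that $i$ is reachable and $t_i>0$. Then some $I_{i+ls}$ is positive for small $t>0$, and the thresholds of the levels $i+s,\dots,i+ls$ are positive. So $I_i>0$ for small $t>0$, and hence on $(0,T]$, because $\dot I_i\ge-\beta I_i$. Thus $t_i$ is the first time at which $y_i$ reaches $y_i(T)$. The same description holds when $t_i=0$.

Now let $\mathbf t$ be a local minimizer, and put $z=N(T)$. At each instant there is a $j\in J$ such that levels above $j$ have forwarded fully so far and the other levels never transmit again. By Lemma 1, $x$ solves (5). So $\mathbf t$ has exposure $E(T,z)$.

Suppose that $\kappa\cdot z>\kappa\cdot z^*$, and let $z^\theta=z+\theta(z^*-z)$. For $0<\theta\le1$, the quota policy for $z^\theta$ is feasible by Theorem 2, and it is cheaper than $\mathbf t$. Let $\mathbf t^\theta\in\mathcal T$ be its thresholds, and let $\mathbf t'$ be a limit point of $\mathbf t^\theta$ as $\theta\to0$.

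By continuity, $\mathbf t'$ satisfies $N(T)\le z$ and has exposure $E(T,z)$. By Theorem 1, $\mathbf t'$ and $\mathbf t$ generate the same trajectory, so $\mathbf t'=\mathbf t$. This contradicts local minimality. ∎

### F. Proof of Theorem 5

Consider a feasible control with $\eta:=\sum_{s\le i<m}y_i(T)>0$, and put $z=N(T)$. Its cost is at least $\kappa\cdot z+c_{m-1}\eta$.

Lemma 1 gives $x\le\eta+\Psi_zx$. Since $\tau\le\beta T$, Lemma 2 then gives $x\le X(\cdot,z)+\eta e^{\beta T}$.

Let $\tau_z$ be the clock of the quota policy. Because $X$ is non-decreasing in $\tau$, the difference $\tau_z-\tau$ grows at rate at most $\beta\eta e^{\beta T}$ whenever it is non-negative. With $\Lambda=Te^{\beta T}$, (2) and (4) give
$$E^*\le E(T)\le(A_0+q\bar S)T-q\tau(T)/\beta\le E(T,z)+\Lambda\eta.$$

Set $\theta=\Lambda\eta/(\Lambda\eta+\Delta)$. By Theorem 2, the quota policy for $(1-\theta)z+\theta\mathbf 1$ is feasible. It costs at most $\kappa\cdot z+c_m\Lambda\eta/\Delta$, which is less than the cost of the given control.

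Every feasible control with $\eta>0$ is thus strictly beaten by one that obeys the reserve rule, and Theorem 3 applies. ∎

## IV. Examples and Limits of the Results

### A. Concavity Fails Pointwise in Time

Theorem 2 says that $\int_0^tx$ is concave in the quotas. The integrand need not be.

Take $B=5$, $s=2$, $r=1$, with only $S_3(0)$, $I_4(0)$ and $I_5(0)$ positive, and use quotas $(\zeta,1)$. Fix $t>0$, and let $\zeta^*$ be the value of $y_4(t)$ when no quota binds. For $\zeta\le\zeta^*$,
$$x(t)-\zeta=I_5(0)\big(1-e^{-\tau(t)}\big).$$

For $\zeta$ slightly below $\zeta^*$, level 4 stops at time $t-O(\zeta^*-\zeta)$. So $\tau(t)$ exceeds its value at $\zeta^*$ by a positive amount that is $O((\zeta^*-\zeta)^2)$. Thus $x(t)-\zeta$ has left derivative zero at $\zeta^*$ and is strictly larger to the left. No concave function behaves in this way.

### B. Thresholds Can Fail Without the Reserve Rule

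Take $B=5$, $s=2$, $r=1$, and
$$S_4(0)=0.3,\qquad S_5(0)=0.1,\qquad I_2(0)=0.4,\qquad I_4(0)=0.2.$$
Allow all levels to forward. Then $A=0.6+y_4$, $x\ge y_4$, and
$$\dot y_4\le\beta R(y_4,x),\qquad R(y,x)=(0.2+x/4-y)(0.4-x).$$
Over $x\ge y$, the unique maximizer of $R$ is $x^*(y)=y+(y-0.2)^+$.

Let $\bar y$ solve $\dot{\bar y}=\beta R(\bar y,x^*(\bar y))$ with $\bar y(0)=0$. It is strictly increasing, reaches $0.2$ at a finite time $t^*$, and stays below $0.3$. By comparison, $y_4\le\bar y$ under every control.

Equality is attained by taking $u_4=1$ and $u_3=0$, with $u_2=0$ before $t^*$ and $u_2=I_4/I_2$ afterwards. This is admissible, since $I_2=0.6$ and $0<I_4\le0.05$ after $t^*$.

Choose $T>t^*$ and $E^*=\int_0^T(0.6+\bar y)$. Every feasible control then has $y_4=\bar y$, and hence $y_2+y_3=(\bar y-0.2)^+$. Levels 2 and 3 are occupied at all positive times, yet both wait until $t^*$, and at least one of them forwards afterwards. No threshold policy is feasible.

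So Theorem 2 of [1] does not hold as stated at levels $i<2s$. Its proof applies the co-state equation for levels at least $s$ to the level $i-s$.

### C. Concave Penalties: Proof of Theorem 6

Let $(a_0,\dots,a_6)=(30,29,27,24,17,9,0)$, which is strictly decreasing and strictly concave. Take
$$S_3(0)=\epsilon,\qquad I_5(0)=I_6(0)=(1-\epsilon)/2,\qquad\beta=1/\epsilon.$$
Receivers land at level 2 and never forward, and $(c_4,c_5,c_6)=(13,18,20)$.

Measure $y$, $x$ and $C$ in units of $\epsilon$. With $b=(1-\epsilon)/(2\epsilon)$,
$$\dot\tau=1-x,\qquad y_6'=u_6(b-y_6),\qquad y_5'=u_5(b-y_5),\qquad y_4'=u_4(y_6-y_4).$$
By (4), maximizing $E(T)$ means minimizing $\tau(T)$.

The totals $Y=y(T)$ of any control with $C\le9$ lie in
$$\mathcal Y=\{Y\ge0:\ Y_4\le Y_6,\ \ 13Y_4+18Y_5+20Y_6\le9\}.$$
Among controls with totals at most $Y$, the function $x(\tau)$ is pointwise largest when each level $i$ forwards until $y_i=Y_i$. Let $\Gamma_\epsilon(T,Y)$ be the clock of this policy at time $T$.

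Levels 5 and 6 stop by clock time $O(\epsilon)$. So the continuous functions $\Gamma_\epsilon$ converge, uniformly on compact sets, to the clock $\Gamma_0$ generated by
$$x_Y(\tau)=Y_5+Y_6+\min\{Y_4,\ Y_6(1-e^{-\tau})\}\le6/11.$$

Every minimizer of $\Gamma_0(T,\cdot)$ spends the whole budget, since raising $Y_5$ lowers the clock. Suppose that a minimizer has $0<Y_5<1/2$. It is then a proper convex combination of $Y'=(0,\frac12,0)$ and a point $Y''\in\mathcal Y$ with $Y_5''=0$, and $x_Y$ is the same combination of $x_{Y'}$ and $x_{Y''}$.

These two functions differ near $\tau=0$, because $Y''_6\le9/20$. Strict convexity of $x\mapsto1/(1-x)$ shows that, for one of them, the integral $\int_0^{\Gamma_0(T,Y)}d\tau/(1-x)$ exceeds $T$. That one has a smaller clock at $T$, a contradiction. So every minimizer has $Y_5\in\{0,\frac12\}$.

Both cases occur:

- At $T_1=1/10$, any $Y$ with $Y_5=0$ has $x_Y\le\frac9{20}(1+\tau)<\frac12$ up to time $T_1$. The minimizer therefore has $Y_5=\frac12$.
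- For $Y=(\frac3{11},0,\frac3{11})$, we have $\Gamma_0(T,Y)/T\to\frac5{11}<\frac12$. At some large $T_2$, all minimizers therefore have $Y_5=0$.

Now fix a small $\epsilon$. By compactness, for $T\in[T_1,T_2]$ every minimizer of $\Gamma_\epsilon(T,\cdot)$ has $Y_5$ within $\frac18$ of $0$ or of $\frac12$. The sets of $T$ at which the two kinds occur are closed and non-empty, and they cover $[T_1,T_2]$. Hence both kinds occur at some $T$.

For small $\epsilon$, level 5 uses its whole allowance before $T_1$. So the two trajectories differ, and $\Gamma_\epsilon(T,Y)$ is strictly decreasing in $Y_5$. Let $E^*$ be their common exposure. No control with $C<9$ reaches $E^*$, so both trajectories are optimal. ∎

## V. Future Research

Our results do not cover instances in which it is optimal for relays to spend their last transmission, such as the first numerical example of [1]. There the optimal control may wait and then randomize (§IV-B), and we do not know whether the optimal trajectory is unique. The complexity of the problem for non-convex penalties is also open. Finally, the proof of Theorem 2 uses little about the kernels beyond their monotonicity, but it relies on one clock shared by all nodes. Networks with heterogeneous mixing would need a different argument.

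## Appendix: Proof of Theorem 4(b)

Consider a normal extremal. Put $z=N(T)$, $\tau^*=\tau(T)$ and $P=\sum_i\varphi_i^+I_i$, so that $\mathcal H=\lambda A+\beta SP$.

Almost everywhere, the derivative of $\varphi_i^+$ is $u_i\dot\varphi_i$. Therefore
$$\dot{\mathcal H}=-\sum_i\dot\varphi_i\dot y_i+\beta S\sum_iu_iI_i\dot\varphi_i=0.$$
Since $P(T)=0$, this gives $\beta SP=\lambda q\,(S-S(T))$. Substituting into the co-state equations and changing the clock, we obtain
$$-\varphi_i'=\lambda w+\sum_j\varphi_j^+\frac{\partial I_j}{\partial y_i},\qquad w=\frac{q\,S(T)}{\beta S^2}>0.$$

Let $\tilde y$ be any solution of (3) under the reserve rule, with $\tilde y(0)=0$. Because each $I_j$ is affine in $y$,
$$\big(\varphi\cdot(\tilde y-y)\big)'=-\lambda w\,(\tilde x-x)+\sum_j(\varphi_j\tilde u_j-\varphi_j^+)\tilde I_j\le-\lambda w\,(\tilde x-x).$$
Take $\tilde y$ to be the quota trajectory of an arbitrary $z'$, and integrate:
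$$\lambda\int_0^{\tau^*}w\,\big(X(\tau,z')-x(\tau)\big)\,d\tau\le\kappa\cdot(z'-z).\tag{10}$$

If $\lambda=0$, the choice $z'=z^*$ proves optimality.

Suppose that $\lambda>0$, so that $E(T)=E^*$. Lemmas 1 and 2 give $x\le X(\cdot,z)$, and (10) with $z'=z$ then forces $x=X(\cdot,z)$. Hence $E(T,z)=E^*$.

Let $z^\theta=z+\theta(z^*-z)$, and let $\tau^\theta$ be the clock of its quota policy at time $T$. By (6), both $X(\cdot,z^\theta)-x$ and $\tau^\theta-\tau^*$ are $O(\theta)$. Expanding the first identity in (4) gives
$$0=\frac{\tau^\theta-\tau^*}{S(T)}+\int_0^{\tau^*}\frac{X(\tau,z^\theta)-x(\tau)}{S^2}\,d\tau+O(\theta^2).$$
By the second identity in (4),
$$E(T,z^\theta)-E^*=\int_0^{\tau^*}w\,\big(X(\tau,z^\theta)-x(\tau)\big)\,d\tau+O(\theta^2).$$

The left side is non-negative by Theorem 2. Taking $z'=z^\theta$ in (10) now yields $\theta\,\kappa\cdot(z^*-z)\ge-O(\theta^2)$. Dividing by $\theta$ and letting $\theta\to0$, we get $C=\kappa\cdot z\le\kappa\cdot z^*$. The extremal is therefore optimal. ∎
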